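\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\PN}{\mathcal P_{N,m,d}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf A marriage formula for the numerical rank of Jacobi least squares regression\\ in ANOVA polynomial spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}---
We consider least squares regression by Jacobi polynomials in $d$ variables, of total degree at most $N$ and interaction order at most $m$, when the sample size is only $c$ times the dimension of the space. For an arbitrary sampling density we show that, as $N\to\infty$, a definite fraction $\Delta$ of the eigenvalues of the Gram matrix is exponentially small, while nearly all the others stay away from zero. The number $\Delta$ is the deficiency of a continuous marriage problem between sample points and interactions. For positive densities, this gives the exact ratio $c$ at which the condition number passes from exponential to subexponential growth. For Beta sampling we compute $\Delta$ in the additive case, and we find its asymptotics in $d$ for every $m$. For instance, $\Delta\sim 2m^2/(\pi^2cd)$ for uniform points and $c>1$. We also show that independent coordinates with any common law comparable to the arcsine law have the optimal threshold $c=1$ once $d$ is large enough.

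\section{Introduction}

This work is about polynomial regression with few observations. The model is
\[
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $X_i$ are i.i.d.\ with law $\nu$ on $I^d=[-1,1]^d$, and the noise variables $\xi_i$ are i.i.d., centered, of variance $\sigma^2$ and independent of the $X_i$. A common way to cope with many covariates is to retain only interactions of low order, see for example \cite{PS}. For $1\le m\le d$, Jebalia and Karoui \cite{JK} introduced the space $\PN$ spanned by the monomials of total degree at most $N$ that involve at most $m$ variables. Its dimension is
\[
M=\sum_{j=0}^m\binom dj\binom Nj\sim \frac{L N^m}{m!}\quad(N\to\infty),\qquad L=\binom dm .
\]
For $\alpha\ge-\frac12$, let $\mu_\alpha$ be the probability measure on $I$ with density proportional to $(1-x^2)^\alpha$, and let $\|\cdot\|_\alpha$ be the norm of $L^2(\mu_\alpha^d)$. Powers of measures denote product measures. The stability of the least squares estimator $\widehat f\in\PN$ is governed by the matrix $G$ of the quadratic form $p\mapsto\frac1n\sum_i p(X_i)^2$ in the orthonormal Jacobi basis of $\PN$.

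For $\nu=\mu_\alpha^d$, it is shown in \cite{JK} that $G$ is well conditioned when $n\gtrsim N^{m(2\alpha+1)}M\log M$, and the arcsine law $\rho=\mu_{-1/2}$ is recommended for this reason. As in \cite{CDL,CM}, the proof uses the matrix Chernoff bound, which gives nothing when $n$ is proportional to $M$. Some information on this regime is available for other spaces. In one variable, Jacobi points with $\alpha>-\frac12$ lead to exponential ill conditioning, see \cite{APS} and, for random points, \cite{XZ}. For total degree spaces, Berman and Ortega-Cerd\`a \cite{BO} extended Landau's necessary condition \cite{Landau}: the density of a sampling sequence must dominate the equilibrium measure, which is $\rho^d$ for the cube. The limiting moments of random Vandermonde matrices are computed in \cite{RD}, and the mass of the limit law at zero is examined numerically in \cite{TW}. For multilinear features of fixed degree and $d\to\infty$, the extreme eigenvalues are found in \cite{KNH}.

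The spectra of $G$ plotted in \cite{JK} suggest the following question, which to our knowledge has not been asked. \emph{If $n\sim cM$ and the degree grows, what fraction of the spectrum collapses to zero, and which sampling laws avoid this collapse?} When $m<d$, there is no pointwise density to compare with. The sample has only about $N^m$ points in a cube of dimension $d$, and all $L$ interactions of order $m$ compete for each of them.

We answer the question for every law $\nu$ with a density. Let $\U$ be the family of subsets of $\{1,\dots,d\}$ with $m$ elements, and write $x_u=(x_j)_{j\in u}$. For a family $S=(S_u)_{u\in\U}$ of Borel subsets of $I^m$, put $U(S)=\{x\in I^d:\ x_u\in S_u\text{ for at least one }u\}$. Define
\begin{equation}\label{Delta}
\Delta=\Delta(c,\nu)=\sup_S\Big\{\frac1L\sum_{u\in\U}\rho^m(S_u)-c\,\nu\big(U(S)\big)\Big\}.
\end{equation}
In units of $M$, the first term counts the degrees of freedom located in the sets $S_u$, and the second counts the observations that can see them. Theorem~\ref{th:rank} states that $\Delta$ is exactly the limiting fraction of small eigenvalues, for every cutoff that tends to zero at a subexponential rate. Theorem~\ref{th:threshold} states that, for positive densities, the least $c$ with $\Delta(c,\nu)=0$ separates exponential from subexponential condition numbers. For product laws, Theorems~\ref{th:product} and~\ref{th:beta} show that additional covariates help. They make $\Delta$ small for Beta sampling with $c>1$, and they give many laws exactly the same threshold as the arcsine law. A different benefit of high dimension for Monte Carlo sampling is described in \cite{AB}.

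The lower bound on the number of small eigenvalues adapts Landau's localization argument. The main work is the matching upper bound. We assign the observations to the interactions by Hall's theorem, and we turn the matched rows into nearly orthonormal vectors by combining evaluations at nearby points. We then show that these extra evaluations cannot increase the numerical rank of a random sample, to leading order. This last step uses subharmonicity, in the spirit of Herman's bound for Lyapunov exponents \cite{Herman}. The link between rank and matchings is classical for matrices with a prescribed pattern of zeros \cite{Edmonds}, and it is used for regression in \cite{HYLA}. Our design matrix has no zero pattern.

The plan of the paper is the following. Section 2 recalls some known tools and proves a lemma on random Fourier matrices. Section 3 describes the laws with $\Delta=0$. In Section 4 we count the small eigenvalues of $G$. Section 5 gives the threshold for the condition number and the consequences for estimation. Section 6 treats product laws, and Section 7 contains three examples.

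\section{Mathematical preliminaries and an estimate for random Fourier matrices}

Unless otherwise stated, $m,d,\alpha$ and the absolutely continuous law $\nu$ are fixed, $N\to\infty$ and $n/M\to c\in(0,\infty)$. We write $Z(\eps)$ for the number of eigenvalues of $G$ in $[0,\eps]$. An event holds \emph{with overwhelming probability} if, for some $b>0$, its probability is at least $1-e^{-bM}$ for all large $N$.

\subsection{Mathematical preliminaries}

For a matrix $A$, let $r_\eps(A)$ be the number of its singular values larger than $\eps$. This number does not increase on passing to a submatrix, and it changes by at most one when a row is replaced. Weyl's inequalities give
\begin{equation}\label{weyl}
r_{a+b}(A)\le r_a(B)+b^{-2}\|A-B\|_F^2,\qquad a,b>0,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The orthonormal Jacobi polynomial of degree $k\ge1$ is $O(k^{\alpha+1/2})$ on $I$, see for example \cite[Proposition 1]{JK}. By the Cauchy--Schwarz inequality,
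\begin{equation}\label{nik}
\|p\|_\infty\le CN^{m(\alpha+1)}\|p\|_\alpha,\qquad p\in\PN .
\end{equation}
We also use the following four results.

\medskip\noindent{\bf Hall--Ore theorem} \cite{Ore}{\bf :} In a finite bipartite graph with one side $\mathcal S$, the largest matching has size $|\mathcal S|-\max_{\mathcal T\subset\mathcal S}(|\mathcal T|-|\Gamma(\mathcal T)|)$, where $\Gamma(\mathcal T)$ is the set of neighbours of $\mathcal T$.

\medskip\noindent{\bf Bounded differences inequality} \cite{McD}{\bf :} Let $H$ be a function of $n$ independent variables that changes by at most $1$ when one variable is changed. Then $\PP(H\ge\E H+t)$ and $\PP(H\le \E H-t)$ are at most $e^{-2t^2/n}$ for $t>0$.

\medskip\noindent{\bf Remez inequality} \cite{BG}{\bf :} If $g$ has total degree at most $N$ and $E\subset I^d$ has relative volume at least $1-v$, where $0<v<1$, then
\[
\|g\|_\infty\le T_N\Big(\frac{1+v^{1/d}}{1-v^{1/d}}\Big)\sup_E|g|,
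\]
where $T_N$ is the Chebyshev polynomial.

\medskip\noindent{\bf Net theorem} \cite{BEHW}{\bf :} Let $W$ be a space of polynomials with $\dim W<w$. The sets $\{g>1\}$, $g\in W$, form a class of Vapnik--Chervonenkis dimension at most $w$. Hence, for $k\ge\max(w,8/v)$, the probability that $k$ i.i.d.\ points miss some such set of probability larger than $v$ is at most $2(2ek/w)^w2^{-vk/2}$.

\subsection{An estimate for random Fourier matrices}

Let $\T=\R/2\pi\mathbb Z$ and let $\Lambda$ be a nonempty subset of $\{k\in\mathbb Z^d:\|k\|_1\le N\}$. For $a\in\T^d$, consider the unit row vector
\[
z(a)=|\Lambda|^{-1/2}\big(e^{\ii k\cdot a}\big)_{k\in\Lambda}.
\]
For $\theta=(\theta_1,\dots,\theta_n)\in(\T^d)^n$, let $A(\theta)$ be the matrix with rows $z(\theta_i)$. Given $K\ge1$, a \emph{$K$-filter at $a$} is a finite sum
\[
\sum_t\beta_t\,z(a+t/N),\qquad t\in[-K,K]^d,\quad \beta_t\in\mathbb C,\quad\sum_t|\beta_t|\le K .
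\]
Let $r^K(\theta)$ be the maximum of $r_{1/2}(B)$ over all matrices $B$ whose $i$th row is a $K$-filter at $\theta_i$ for each $i$. Thus each filter may depend on the whole configuration. The function $r^K$ is lower semicontinuous, hence measurable.

\begin{lemma}\label{lm:transfer}
Let $K\ge1$ and $\eta>0$, and let $\Theta=(\Theta_1,\dots,\Theta_n)$ be i.i.d.\ points with a fixed density on $\T^d$. There is $\eps=\eps(d,K,\eta)>0$ such that, for all large $N$ and all $\Lambda$ with $|\Lambda|\le Kn$,
\[
\E\,r_\eps(A(\Theta))\ge\E\,r^K(\Theta)-\eta n .
\]
\end{lemma}

\begin{proof}
Let $\zeta=(\zeta_{ij})_{i\le n,\,j\le d}$ be independent standard Cauchy variables, independent of $\Theta$. Put $y=3dK/\eta$ and, for $0<\eps<1$,
\[
R(\theta)=\E\,r_\eps\big(A(\theta+y\zeta/N)\big).
\]
We first show that $\eps$ can be chosen so that
\begin{equation}\label{pointwise}
R(\theta)\ge r^K(\theta)-\tfrac23\eta n\qquad\text{for every }\theta .
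\end{equation}
Fix $\theta$ with $r=r^K(\theta)\ge1$, and let $B$ attain this value. By the Cauchy--Binet formula, the squared moduli of the $r\times r$ minors of $B$ add up to at least $4^{-r}$. There are at most $2^{(K+1)n}$ minors, so one of them has modulus at least $2^{-(K+1)n}$. Let $\mathcal I$ and $\Lambda'$ be its rows and columns, and let $\Phi(a)$ be the corresponding minor of $A(a)$, for $a\in(\T^d)^n$. A determinant is linear in each row. Expanding the filters, we find a configuration $a$ with
\[
\max_{i,j}|a_{ij}-\theta_{ij}|\le K/N,\qquad|\Phi(a)|\ge K^{-n}2^{-(K+1)n}=:e^{-K_1n}.
\]

Multiplying $\Phi(a)$ by $\prod_{i\in\mathcal I}\prod_je^{\ii Na_{ij}}$ gives a polynomial $P$ in the variables $e^{\ii a_{ij}}$. Each term of the determinant uses each column once. Therefore $P$ is \emph{homogeneous}, of degree
\[
\sum_{k\in\Lambda'}\sum_{j=1}^d(N+k_j)\le(d+1)Nn .
\]
The law of $e^{\ii(a_{ij}+y\zeta_{ij}/N)}$ is the harmonic measure of the unit disc at $e^{-y/N}e^{\ii a_{ij}}$. We apply the subharmonicity of $\log|P|$ in each variable in turn, and then homogeneity. This gives
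\begin{equation}\label{logdet}
\E\log|\Phi(a+y\zeta/N)|\ge\log\big|P\big((e^{-y/N}e^{\ii a_{ij}})_{i,j}\big)\big|\ge-K_1n-(d+1)yn .
\end{equation}
The singular values $s_1,\dots,s_r$ of the submatrix with determinant $\Phi$ satisfy $\sum s_j^2\le n$. Since $\log s\le s^2$, we have $\log|\Phi|\le n-\#\{j:s_j\le\eps\}\log(1/\eps)$. With \eqref{logdet}, this yields
\[
R(a)\ge r-\frac{1+K_1+(d+1)y}{\log(1/\eps)}\,n\ge r-\tfrac13\eta n
\]
for a suitable $\eps=\eps(d,K,\eta)$.

The total variation distance between the laws of $y\zeta_{ij}$ and $t+y\zeta_{ij}$ is at most $|t|/y$. Hence $a+y\zeta/N$ and $\theta+y\zeta/N$ can be coupled so that, on average, at most $dKn/y=\eta n/3$ of their $n$ points differ. Each differing point changes $r_\eps$ by at most one. So $|R(a)-R(\theta)|\le\eta n/3$, which proves \eqref{pointwise}.

Finally, translations are continuous in $L^1(\T^d)$. Thus the law of $\Theta_i+y\zeta_i/N$ tends in total variation to that of $\Theta_i$. The same coupling argument gives $\E R(\Theta)\le\E\,r_\eps(A(\Theta))+\eta n/3$ for large $N$.
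\end{proof}

\section{The deficiency of a sampling law}

We call the number \eqref{Delta} the \emph{deficiency} of $\nu$. It is nonincreasing and $1$-Lipschitz in $c$. Taking all the $S_u$ empty, or all equal to $I^m$, shows that $\Delta\ge(1-c)_+$. The \emph{critical ratio} is
\[
c^*(\nu)=\inf\{c>0:\ \Delta(c,\nu)=0\}\in[1,\infty].
\]
The next proposition is proved by the separation argument of Strassen \cite{Strassen}.

\begin{proposition}\label{pr:mixture}
We have $\Delta(c,\nu)=0$ if and only if
\[
c\,\nu\ge\frac1L\sum_{u\in\U}\nu_u
\]
for some probability measures $\nu_u$ on $I^d$ such that $x_u$ has law $\rho^m$ under $\nu_u$.
\end{proposition}

\begin{proof}
If such measures exist, then $c\,\nu(U(S))\ge L^{-1}\sum_u\nu_u(x_u\in S_u)=L^{-1}\sum_u\rho^m(S_u)$ for every $S$, so $\Delta=0$.

For the converse, consider the families $(\tau_u)$ of nonnegative measures on $I^d$ with $\sum_u\tau_u\le c\nu$. Replace each $\tau_u$ by its image under $x\mapsto x_u$. The resulting families form a convex and weak-$*$ compact set. If this set does not contain $(\rho^m/L)_u$, the Hahn--Banach theorem gives continuous functions $g_u$ on $I^m$ with
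\[
\frac1L\sum_u\int g_u\,d\rho^m>\sup_{(\tau_u)}\sum_u\int g_u(x_u)\,d\tau_u=c\int\max_u\,(g_u(x_u))_+\,d\nu .
\]
Put $S^t_u=\{g_u>t\}$. The left side is at most $\int_0^\infty L^{-1}\sum_u\rho^m(S_u^t)\,dt$, and the right side equals $\int_0^\infty c\,\nu(U(S^t))\,dt$. So some $S^t$ gives a positive value in \eqref{Delta}.
\end{proof}

\begin{remark}
In particular, $c^*(\nu)=1$ exactly when $\nu$ can be sampled as follows. Choose $u\in\U$ uniformly, draw $x_u$ from $\rho^m$, and draw the other $d-m$ coordinates by any rule. For $m=d$ there is no such freedom. In that case $\Delta$ is the total mass of $(\rho^d-c\nu)_+$, which is the shortfall in the density condition of \cite{BO,Landau}.
\end{remark}

\section{Number of small eigenvalues of the Gram matrix}

In this section we bound $Z$ from below and from above. In both proofs we assume $0<\eta<1$, and it is enough to reach the conclusion with $\eta$ replaced by $C\eta$, where $C$ depends only on $m$ and $c$. Under the substitution $x=\cos\theta$, the law $\rho$ becomes uniform on $[0,\pi]$, and $\mu_\alpha$ has a bounded density, proportional to $\sin^{2\alpha+1}\theta$.

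\begin{proposition}\label{pr:lower}
For every $\eta>0$ there is $\gamma>0$ such that $Z(e^{-\gamma N})\ge(\Delta-\eta)M$ with overwhelming probability. The same inequality holds, for all large $N$, for any deterministic point sets whose empirical measures converge weakly to $\nu$.
\end{proposition}

\begin{proof}
By inner regularity, there is a family $S$ of compact sets whose value in \eqref{Delta} is at least $\Delta-\eta$. Choose closed neighbourhoods $S_u'$ of $S_u$ in $I^m$ so small that the closed set $F=U(S')$ satisfies $\nu(F)\le\nu(U(S))+\eta$.

Let $V$ be the space of polynomials in $m$ variables of total degree at most $(1-\eta)N$, with the norm $\|\cdot\|$ of $L^2(\rho^m)$. The products of normalized Chebyshev polynomials form an orthonormal basis of $V$, bounded by $2^{m/2}$. The quadratic form $g\mapsto\int_{S_u}g^2\,d\rho^m$ on $V$ has its eigenvalues in $[0,1]$. By the Riemann--Lebesgue lemma,
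\[
\int_{S_u}\prod_{j=1}^m2\cos^2(k_j\theta_j)\,d\rho^m\longrightarrow\rho^m(S_u)\qquad\text{as }\min_jk_j\to\infty .
\]
So the trace of this form is $(\rho^m(S_u)+o(1))\dim V$. Its eigenvectors with eigenvalue at least $\eta$ therefore span a space $V_u$ of dimension at least $(\rho^m(S_u)-\eta-o(1))\dim V$.

By the Weierstrass theorem, there are polynomials $w_u$, independent of $N$, with $w_u\ge1$ on $S_u$ and $|w_u|\le\frac12$ on $I^m\setminus S_u'$. Let $\ell\ge1$ bound their degrees, and put $j_N=\lfloor\eta N/\ell\rfloor$. For $g\in V_u$, the polynomial $p=g\,w_u^{j_N}$ has degree at most $N$, and
\[
\|p\|\ge\sqrt\eta\,\|g\|,\qquad|p|\le2^{-j_N}\Big(\frac{2^m\dim V}{\eta}\Big)^{1/2}\|p\|\quad\text{on }I^m\setminus S'_u .
\]
Let $W_u$ consist of those $p$ which are also orthogonal to every Chebyshev product with a zero index. This imposes $O(N^{m-1})$ linear conditions. Regarded as spaces of functions of $x_u$, the $W_u$ are subspaces of $\PN$ that are mutually orthogonal in $L^2(\rho^d)$. Their sum $W$ satisfies
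\[
\dim W\ge\Big(\frac1L\sum_u\rho^m(S_u)-(m+1)\eta-o(1)\Big)M .
\]
Moreover, by \eqref{nik}, there is $\gamma>0$ such that for large $N$,
\[
|p(x)|\le e^{-2\gamma N}\|p\|_{L^2(\rho^d)}\le e^{-\gamma N}\|p\|_\alpha,\qquad p\in W,\quad x\in I^d\setminus F .
\]
Apply the Courant--Fischer theorem to the polynomials in $W$ that vanish at all the $X_i\in F$. It gives
\[
Z(e^{-\gamma N})\ge\dim W-\#\{i:X_i\in F\}.
\]
The last count is at most $n(\nu(F)+\eta)$. For random points this holds with overwhelming probability, by bounded differences. For deterministic points it holds for large $N$, because $F$ is closed. The result follows from the choice of $S$ and $F$.
\end{proof}

\begin{proposition}\label{pr:upper}
For every $\eta>0$ there is $\eps>0$ such that $Z(\eps)\le(\Delta+\eta)M$ with overwhelming probability.
\end{proposition}

\begin{proof}
Write $X_i=\cos\Theta_i$ coordinatewise, with $\Theta_i\in[0,\pi]^d\subset\T^d$.

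\medskip\noindent\emph{Step 1: the frequencies.} The open set
\[
\{\omega\in\R^m:\ \|\omega\|_1<1,\ \omega_j\ne0\text{ for all }j\}
\]
has volume $2^m/m!$. Inside it, fix pairwise disjoint closed cubes $Q_1,\dots,Q_q$, parallel to the axes and with a common side $s$, such that
\begin{equation}\label{cubes}
s^m\le\frac{c\eta^2}{m!},\qquad\vartheta:=\frac{q\,s^m\,m!}{2^m}\in[1-\eta,1].
\end{equation}
For $u\in\U$ and $l\le q$, let $Q_{u,l}$ be the set of $\omega\in\R^d$ with $\omega_u\in Q_l$ and $\omega_j=0$ for $j\notin u$. These $Lq$ compact sets are pairwise disjoint. Put $J=\lfloor sN\rfloor$. In each $NQ_{u,l}$, choose a grid $\Lambda_{u,l}$ with $J$ consecutive integer values in each coordinate of $u$. Let $\Lambda$ be the union of these grids. Then $|\Lambda|=LqJ^m\sim2^m\vartheta M$. Also $\|k\|_1\le(1-\tau)N$ on $\Lambda$, for some $\tau>0$ independent of $N$.

A \emph{slot} is a triple $(u,l,a)$ with $a\in\frac{2\pi}J\{0,\dots,\lfloor J/2\rfloor-1\}^m$. To it we attach the cell $C_a=a+[0,2\pi/J)^m\subset[0,\pi]^m$ and the row vector
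\[
v_{u,l,a}=\big(J^{-m/2}\,\mathbf 1_{\Lambda_{u,l}}(k)\,e^{\ii k_u\cdot a}\big)_{k\in\Lambda}.
\]
These vectors are orthonormal. Indeed, different pairs $(u,l)$ give disjoint supports, and for a fixed pair they are distinct discrete Fourier vectors. The number of slots is $Lq\lfloor J/2\rfloor^m\sim\vartheta M$.

\medskip\noindent\emph{Step 2: the matching.} Join the observation $i$ to the slot $(u,l,a)$ when $(\Theta_i)_u\in C_a$. For a set $\mathcal T$ of slots, let $S_u$ be the union of the sets $\cos C_a$ over the slots of $\mathcal T$ with first entry $u$. Each such set has $\rho^m$-measure $(2/J)^m$. Hence
\[
|\mathcal T|\le q\Big(\frac J2\Big)^m\sum_u\rho^m(S_u)\le(1+o(1))\frac ML\sum_u\rho^m(S_u),\qquad|\Gamma(\mathcal T)|=\#\{i:X_i\in U(S)\}.
\]
By \eqref{cubes}, at most $2^{LJ^m}\le e^{(1+o(1))\eta^2n}$ families $S$ arise in this way. For each of them, the inequality $\#\{i:X_i\in U(S)\}\ge n\nu(U(S))-\eta n$ fails with probability at most $e^{-2\eta^2n}$. So, with probability tending to one,
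\[
|\mathcal T|-|\Gamma(\mathcal T)|\le(\Delta+c\eta+o(1))M\qquad\text{for all }\mathcal T .
\]
On this event the Hall--Ore theorem gives a matching of size
\[
r_0\ge\big(1-\Delta-(1+c)\eta-o(1)\big)M .
\]

\medskip\noindent\emph{Step 3: the filters.} The indicator of $Q_{u,l}$ is continuous on the compact set $\Omega=\bigcup_{u',l'}Q_{u',l'}$. By the Stone--Weierstrass theorem, there is a finite sum $\psi_{u,l}(\omega)=\sum_t\beta^{u,l}_te^{\ii\omega\cdot t}$, with $t\in\R^d$ and independent of $N$, such that
\[
|\psi_{u,l}-\mathbf 1_{Q_{u,l}}|^2\le\frac{\eta}{16Lq}\quad\text{on }\Omega .
\]
Suppose that $i$ is matched to $(u,l,a)$. Let $\widetilde a_i\in\T^d$ be obtained from $\Theta_i$ by replacing $(\Theta_i)_u$ with $a$. This moves each coordinate by at most $2\pi/J=O(1/N)$. Put
\[
b_i=\sqrt{Lq}\,\sum_t\beta^{u,l}_t\,z(\widetilde a_i+t/N)=\big(J^{-m/2}\,\psi_{u,l}(k/N)\,e^{\ii k\cdot\widetilde a_i}\big)_{k\in\Lambda}.
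\]
Then $\|b_i-v_{u,l,a}\|_2^2\le\eta/16$. For unmatched $i$, put $b_i=0$. There is a constant $K$, independent of $N$ and of the sample, such that $|\Lambda|\le Kn$ and each $b_i$ is a $K$-filter at $\Theta_i$.

Let $B$ have the rows $b_i$. Replacing each matched row by the vector of its slot gives a matrix with $r_0$ singular values equal to $1$. By \eqref{weyl} with $a=\frac12$ and $b=\frac14$, we get $r_{1/2}(B)\ge r_0-\eta n$. Lemma~\ref{lm:transfer} now provides $\eps_0>0$ with
\begin{equation}\label{fourier}
\E\,r_{\eps_0}(A(\Theta))\ge\big(1-\Delta-(1+3c)\eta-o(1)\big)M .
\end{equation}

\medskip\noindent\emph{Step 4: return to algebraic polynomials.} Let $\chi$ be the Fej\'er mean of degree $\lfloor\tau N/m\rfloor$ of the indicator of $[0,\pi]\subset\T$. Then $0\le\chi\le1$, and $\chi$ tends to $1$ on $(0,\pi)$ and to $0$ on $(-\pi,0)$. For $k\in\Lambda$ with support $u$, define
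\[
p_k(\cos\theta)=\prod_{j\in u}\big(\chi(\theta_j)e^{\ii k_j\theta_j}+\chi(-\theta_j)e^{-\ii k_j\theta_j}\big).
\]
Each factor is an even trigonometric polynomial of degree at most $|k_j|+\tau N/m$. So $p_k$ belongs to the complexification of $\PN$. Let $g\in\mathbb C^\Lambda$. Expanding the products writes $\sum_kg_kp_k$ as a sum of $2^mL$ terms. Each term is bounded in modulus by a function $|\sum_{\operatorname{supp}k=u}g_ke^{\ii k\cdot\theta}|$, with the signs of some $\theta_j$ reversed. Since $\mu_\alpha^d$ has a bounded density in $\theta$, Parseval's identity gives
\begin{equation}\label{bessel}
\Big\|\sum_kg_kp_k\Big\|_\alpha\le C_0\|g\|_2,\qquad C_0=C_0(m,d,\alpha).
\end{equation}
Also, for all $k\in\Lambda$,
\[
|p_k(\cos\theta)-e^{\ii k\cdot\theta}|\le2^m\sum_{j=1}^d\big(1-\chi(\theta_j)+\chi(-\theta_j)\big).
\]
The right side is bounded and tends to zero on $(0,\pi)^d$. Hence the matrix $\widetilde A=|\Lambda|^{-1/2}(p_k(X_i))_{i,k}$ satisfies $\E\|\widetilde A-A(\Theta)\|_F^2=o(n)$. By \eqref{weyl}, the lower bound \eqref{fourier} also holds for $\E\,r_{\eps_0/2}(\widetilde A)$.

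There is a subspace of $\mathbb C^\Lambda$ of dimension $r_{\eps_0/2}(\widetilde A)$ whose nonzero vectors satisfy $\|\widetilde Ag\|_2>\frac{\eps_0}2\|g\|_2$. The map $g\mapsto p=\sum_kg_kp_k$ is injective on it, and \eqref{bessel} gives
\[
\frac1n\sum_i|p(X_i)|^2>\frac{|\Lambda|}{n}\cdot\frac{\eps_0^2}{4C_0^2}\,\|p\|_\alpha^2\ge\eps\|p\|^2_\alpha
\]
for a fixed $\eps>0$ and all large $N$. Thus $Z(\eps)\le M-r_{\eps_0/2}(\widetilde A)$, and
\[
\E Z(\eps)\le\big(\Delta+(1+3c)\eta+o(1)\big)M .
\]
Changing one observation changes $Z(\eps)$ by at most one. The bounded differences inequality completes the proof.
\end{proof}

The two propositions and the Borel--Cantelli lemma give the main result.

\begin{theorem}\label{th:rank}
Let $1\le m\le d$ and $\alpha\ge-\frac12$. Let the $X_i$ be i.i.d.\ with an absolutely continuous law $\nu$ on $I^d$, and let $n/M\to c\in(0,\infty)$. For every $\eta>0$ there are $\gamma,\eps>0$ such that, with overwhelming probability,
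\[
(\Delta(c,\nu)-\eta)M\le Z(e^{-\gamma N})\le Z(\eps)\le(\Delta(c,\nu)+\eta)M .
\]
In particular, if $\eps_N\to0$ and $\log(1/\eps_N)=o(N)$, then $Z(\eps_N)/M\to\Delta(c,\nu)$ almost surely.
\end{theorem}

\begin{remark}
Almost surely, every vague limit of the eigenvalue distribution of $G$ has mass exactly $\Delta$ at zero. By the last statement of Proposition~\ref{pr:lower}, no deterministic design with the same size and the same limiting law loses a smaller fraction of the spectrum than the i.i.d.\ design.
\end{remark}

\section{Stability threshold and $L^2$-risk}

Theorem~\ref{th:rank} says nothing about the last $o(M)$ eigenvalues. These can be controlled with a small additional sample, and this gives the threshold for $\kappa_2(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$.

\begin{theorem}\label{th:threshold}
Keep the hypotheses of Theorem~\ref{th:rank}.
\begin{enumerate}
\item If $c<c^*(\nu)$, there is $\gamma>0$ such that $\kappa_2(G)\ge\lambda_{\min}(G)^{-1}\ge e^{\gamma N}$ with overwhelming probability.
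\item If $c>c^*(\nu)$ and the density of $\nu$ is positive almost everywhere, then for every $\delta>0$ we have $\lambda_{\min}(G)^{-1}\le\kappa_2(G)\le e^{\delta N}$ with overwhelming probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The constant polynomial and \eqref{nik} show that $1\le\lambda_{\max}(G)\le CN^{2m(\alpha+1)}$. So the first part follows from Theorem~\ref{th:rank}. For the second part, since $\delta$ is arbitrary, it suffices to prove $\lambda_{\min}(G)\ge e^{-5\delta N}$.

Choose $v>0$ so small that the Remez factor is at most $e^{\delta N/2}$ for all $N$. For a nonzero $g\in\PN$, the set $\{|g|>e^{-\delta N}\|g\|_\infty\}$ then has relative volume larger than $v$. Since the density is positive almost everywhere, there is $v'>0$ such that every set of relative volume at least $v/2$ has $\nu$-measure larger than $v'$. Hence one of the two sets $\{\pm g>e^{-\delta N}\|g\|_\infty\}$ has $\nu$-measure larger than $v'$.

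Fix $c_1\in(c^*(\nu),c)$ and put $n_1=\lfloor c_1M\rfloor$. Let $G_1$ be the Gram matrix of the first $n_1$ points, and let $\eta>0$. Since $\Delta(c_1,\nu)=0$, Proposition~\ref{pr:upper} gives $\eps>0$ such that, with overwhelming probability, the eigenvectors of $G_1$ with eigenvalue at most $\eps$ span a space $W\subset\PN$ with $\dim W\le\eta M$.

Condition on these points. Apply the net theorem to the other $n-n_1\sim(c-c_1)M$ points, with $w=\lfloor\eta M\rfloor+1$ and with $v'$ in place of $v$. If $\eta$ is small enough in terms of $v'$ and $c-c_1$, the failure probability is exponentially small in $M$. So, with overwhelming probability,
\begin{equation}\label{net}
\max_i|g(X_i)|\ge e^{-\delta N}\|g\|_\infty\qquad\text{for all }g\in W .
\end{equation}
Let $p\in\PN$ with $\|p\|_\alpha=1$, and write $p=g+h$ with $g\in W$ and $h\perp W$. If $\|h\|_\alpha\ge e^{-2\delta N}$, then $\sum_{i\le n_1}p(X_i)^2\ge n_1\eps e^{-4\delta N}$. Otherwise, for large $N$, we have $\|g\|_\infty\ge\frac12$, and $\|h\|_\infty\le\frac14e^{-\delta N}$ by \eqref{nik}. Then \eqref{net} gives $|p(X_i)|\ge\frac14e^{-\delta N}$ for some $i$. In both cases $\frac1n\sum_ip(X_i)^2\ge e^{-5\delta N}$ for large $N$.
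\end{proof}

\begin{remark}
When $G$ is invertible, $\|\widehat f-p\|_\alpha\le\lambda_{\min}(G)^{-1/2}\max_i|Y_i-p(X_i)|$ for every $p\in\PN$. So in the second case, noiseless least squares keeps the geometric rate of best uniform approximation from $\PN$, up to a factor $e^{o(N)}$. In the first case, either $G$ is singular or the variance term $\sigma^2\operatorname{tr}(G^{-1})/n$ of the conditional risk is at least $\sigma^2e^{\gamma N}/n$.
\end{remark}

The deficiency is also the part of a typical polynomial that no estimator can recover, even from very accurate data.

\begin{corollary}
Keep the hypotheses of Theorem~\ref{th:rank}. Let the Jacobi coefficients of $f\in\PN$ be i.i.d.\ $\mathcal N(0,1/M)$, independent of the design and of the noise. Let the noise be $\mathcal N(0,\sigma_N^2)$, with $\sigma_N\to0$ and $\log(1/\sigma_N)=o(N)$. Then
\[
\inf_{\widetilde f}\E\|f-\widetilde f\|_\alpha^2\longrightarrow\Delta(c,\nu),
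\]
where the infimum is over all estimators.
\end{corollary}

\begin{proof}
The posterior covariance of the coefficients is $(M\,\mathrm{Id}+nG/\sigma_N^2)^{-1}$. So the infimum equals
\[
\E\,\frac1M\sum_{j=1}^M\Big(1+\frac{n\lambda_j(G)}{M\sigma_N^2}\Big)^{-1}.
\]
All summands lie in $[0,1]$. Those with $\lambda_j\le e^{-\gamma N}$ tend uniformly to $1$, and those with $\lambda_j>\eps$ tend uniformly to $0$. Theorem~\ref{th:rank} gives the result.
\end{proof}

\section{Beta sampling and other product laws}

We now take $\nu=\mu^d$. For the total degree space, that is $m=d$, the critical ratio is $(\operatorname{ess\,sup}d\rho/d\mu)^d$, so every departure from the arcsine law has a cost exponential in $d$. For fixed $m$, a bounded departure has no cost at all once $d$ is large.

\begin{theorem}\label{th:product}
Let $\mu$ be a probability measure with a density on $I$, and let $k=\lfloor d/m\rfloor$. Then
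\begin{equation}\label{product}
\Delta(c,\mu^d)\le1-c+\sup_{E\subset I^m}\big\{c\,\mu^m(E)^k-\rho^m(E)\big\},
\end{equation}
with equality if $m=1$. If $K^{-1}\rho\le\mu\le K\rho$ and $k\ge K^{2m}$, then $\Delta(c,\mu^d)=(1-c)_+$ for all $c$, and $c^*(\mu^d)=1$.
\end{theorem}

\begin{proof}
With $E_u=I^m\setminus S_u$, the expression in \eqref{Delta} equals
\[
1-c+c\,\nu(x_u\in E_u\text{ for all }u)-\frac1L\sum_u\rho^m(E_u).
\]
Let $u_1,\dots,u_k\in\U$ be pairwise disjoint. By independence and the arithmetic--geometric mean inequality, the probability above is at most
\[
\prod_{j=1}^k\mu^m(E_{u_j})\le\frac1k\sum_{j=1}^k\mu^m(E_{u_j})^k .
\]
Averaging over all choices of $u_1,\dots,u_k$ bounds it by $L^{-1}\sum_u\mu^m(E_u)^k$. This proves \eqref{product}. For $m=1$, equality follows by taking all the $E_u$ equal.

For the last statement it suffices to prove $a^k\le\rho^m(E)$ for every $E$, where $a=\mu^m(E)$. Indeed, the supremum in \eqref{product} is then at most $(c-1)_+$. If $a^{k-1}\le K^{-m}$, then $a^k\le K^{-m}a\le\rho^m(E)$. Otherwise,
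\[
1-a^k\ge ka^{k-1}(1-a)\ge K^m(1-a)\ge1-\rho^m(E).\qedhere
\]
\end{proof}

The case $K=1$ is Beta sampling with $\alpha=-\frac12$. The other Beta laws of \cite{JK} are not comparable to $\rho$, and they have no finite threshold. Their deficiency nevertheless tends to zero with $d$ when $c>1$. Put $h_\alpha=\int_I(1-x^2)^\alpha dx$.

\begin{theorem}\label{th:beta}
Let $\alpha>-\frac12$ and $\nu=\mu_\alpha^d$.
\begin{enumerate}
\item We have $\Delta(c,\nu)>0$ for all $c,m,d$.
\item If $m=1$, then
\begin{equation}\label{additive}
\Delta(c,\nu)=\max_{0\le\phi\le\pi/2}\Big\{\frac{2\phi}\pi-c\Big(1-\mu_\alpha\big([-\cos\phi,\cos\phi]\big)^d\Big)\Big\}.
\end{equation}
\item For fixed $m$ and $c>1$, as $d\to\infty$,
\begin{equation}\label{asymp}
\Delta(c,\nu)\sim\frac{m(2\alpha+1)}{\pi(\alpha+1)}\Big(\frac{m\,h_\alpha}{\pi c\,d}\Big)^{1/(2\alpha+1)} .
\end{equation}
\end{enumerate}
\end{theorem}

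\begin{proof}
Let $\varphi=d\mu_\alpha/d\rho=(\pi/h_\alpha)(1-x^2)^{\alpha+1/2}$. For $E\subset I$, take $S_u=\{x_u:x_j\in E\text{ for some }j\in u\}$. Then \eqref{Delta} gives
\begin{equation}\label{slab}
\Delta\ge1-(1-\rho(E))^m-cd\,\mu_\alpha(E).
\end{equation}
For $E=\{\varphi<1/(2cd)\}$, the right side is at least $\rho(E)/2>0$. This proves the first part. Since $\varphi$ decreases in $|x|$, a centered interval maximizes $\mu_\alpha$ among the sets of given $\rho$-measure. So the second part follows from the equality case of \eqref{product}.

For the third part, put $s=m/(cd)$ and
\[
\delta=\int(1-\varphi/s)_+\,d\rho=\int_0^1\rho(\varphi<sv)\,dv .
\]
We have $\rho(\varphi<t)\sim\frac2\pi(h_\alpha t/\pi)^{1/(2\alpha+1)}$ as $t\to0$. Hence $m\delta$ is equivalent to the right side of \eqref{asymp}. Taking $E=\{\varphi<s\}$ in \eqref{slab} gives $\Delta\ge m\delta-O(\delta^2)$.

For the upper bound, put $t=s\log^2d$ and
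\[
\tau_1=\min(1,\varphi/s)\,\mathbf 1_{\{\varphi<t\}}\,\rho,\qquad\tau_2=\mathbf 1_{\{\varphi\ge t\}}\,\rho .
\]
Let $a_1,a_2$ be the masses of these measures. For large $d$,
\[
\tau_1+\tau_2\le\rho,\qquad s\tau_1+t\tau_2\le\mu_\alpha,\qquad a_1+a_2=1-\delta,\qquad a_1^2\le(1-a_2)^2=o(\delta).
\]
We can therefore generate the coordinates of $x\sim\nu$ independently as follows. A coordinate receives label $1$ with probability $sa_1$, label $2$ with probability $ta_2$, and no label otherwise. Given label $j$, it has law $\tau_j/a_j$.

Let $A_0$ be the event that label $2$ occurs at least $m$ times and label $1$ does not occur. Let $A_1$ be the event that label $2$ occurs at least $m$ times and label $1$ does occur. Since $dta_2$ is of order $\log^2d$, the probability of fewer than $m$ labels $2$ decays faster than every power of $d$. Since $dsa_1=ma_1/c$, we obtain
\[
\PP(A_0)\to1,\qquad c\,\PP(A_1)\ge ma_1-o(\delta).
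\]
On $A_0$, form $u$ from $m$ coordinates with label $2$, chosen uniformly. On $A_1$, form $u$ from one coordinate with label $1$ and $m-1$ with label $2$, again chosen uniformly. By symmetry, given $A_j$, the set $u$ is uniform in $\U$, and given also $u$, the vector $x_u$ has a law $\pi_j$ that does not depend on $u$. Here $\pi_0$ is the normalization of $\tau_2^m$, and $\pi_1$ is the normalized sum of the $m$ products with one factor $\tau_1$ and $m-1$ factors $\tau_2$.

Fix a family $S$ and put $b_j=L^{-1}\sum_u\pi_j(S_u)\in[0,1]$. If $x_u\in S_u$, then $x\in U(S)$. As $c>1$, we get for large $d$
\[
c\,\nu(U(S))\ge c\,\PP(A_0)b_0+c\,\PP(A_1)b_1\ge b_0+ma_1b_1-o(\delta).
\]
On the other hand, $\rho^m-a_2^m\pi_0-ma_1a_2^{m-1}\pi_1$ is a nonnegative measure of mass
\[
1-a_2^m-ma_1a_2^{m-1}=m(1-a_2-a_1)+O\big((1-a_2)^2\big)=m\delta+o(\delta).
\]
Thus $L^{-1}\sum_u\rho^m(S_u)\le b_0+ma_1b_1+m\delta+o(\delta)$. The error terms do not depend on $S$. Subtracting, we conclude that $\Delta\le m\delta+o(\delta)$.
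\end{proof}

\begin{remark}
The spectral statements of this paper concern the limit $N\to\infty$ with $d$ fixed, and \eqref{asymp} describes that limit for large $d$. We do not obtain a rate in Theorem~\ref{th:rank}. Theorem~\ref{th:threshold} does not treat $c=c^*(\nu)$, and it does not assert that the condition number is bounded.
\end{remark}

\section{Examples}

The following three examples are computed from the formulas above, without simulation.

\medskip\noindent{\bf Example 1:} Take the additive model $m=1$ with uniform sampling, $\alpha=0$. Formula \eqref{additive} becomes
\[
\Delta=\max_{0\le\phi\le\pi/2}\Big\{\frac{2\phi}{\pi}-c(1-\cos^d\phi)\Big\}.
\]
Table~\ref{tab} gives its values for $d=1$ and for the dimensions $d=4,6$ used in \cite{JK}. The approximation \eqref{asymp}, which is $2/(\pi^2cd)$ here, is already close in these dimensions.

\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc}\hline
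&\multicolumn{2}{c|}{$c=1$}&\multicolumn{2}{c}{$c=2$}\\
$d$&$\Delta$&$2/(\pi^2cd)$&$\Delta$&$2/(\pi^2cd)$\\\hline
$1$&$0.211$&$0.203$&$0.102$&$0.101$\\
$4$&$0.052$&$0.051$&$0.025$&$0.025$\\
$6$&$0.034$&$0.034$&$0.017$&$0.017$\\\hline
\end{tabular}
\caption{Limiting fraction of exponentially small eigenvalues for $m=1$ and uniform sampling.}\label{tab}
\end{table}

\noindent{\bf Example 2:} Let $m=1$ and $\mu=\frac12(\rho+\mu_0)$, so that each coordinate is arcsine or uniform with equal probability. For $d=1$ we have $c^*=\sup d\rho/d\mu=2$. Now let $E\subset I$ with $\rho(E)=r$. Comparison with a centered interval gives
\[
\mu_0(E)\le\sin(\pi r/2)\le1-(1-r)^2\le1-(1-\sqrt r)^2=2\sqrt r-r .
\]
Hence $\mu(E)^2\le\rho(E)$, and \eqref{product} gives $c^*(\mu^d)=1$ for every $d\ge2$. The threshold is therefore $n\sim2N$ for both $d=1$ and $d=2$. The second additive component doubles the number of unknowns without raising the required sample size.

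\medskip\noindent{\bf Example 3:} The deficiency is not determined by $\E G$. Let $m=1$, $d=3$, $\alpha=0$ and $c\ge1$. Let $E=[-\cos\phi,\cos\phi]$ attain the maximum in \eqref{additive}, and put $a=\mu_0(E)$. Since $\Delta>0$, we have $0<a<1$. Consider the law
\[
d\nu=\Big(1+\prod_{j=1}^3\big(\mathbf 1_E(x_j)-a\big)\Big)\,d\mu_0^3 .
\]
Its coordinates are uniform and pairwise independent, so $\E G$ is the identity, as it is for $\mu_0^3$. However, $\nu(E^3)=a^3+a^3(1-a)^3$. Taking every $S_u$ equal to $I\setminus E$ in \eqref{Delta} gives
\[
\Delta(c,\nu)\ge\Delta(c,\mu_0^3)+c\,a^3(1-a)^3>\Delta(c,\mu_0^3).
\]

\begin{thebibliography}{99}
\bibitem{AB} B. Adcock and S. Brugiapaglia, Monte Carlo is a good sampling strategy for polynomial approximation in high dimensions, arXiv:2208.09045.
\bibitem{APS} B. Adcock, R. B. Platte and A. Shadrin, Optimal sampling rates for approximating analytic functions from pointwise samples, IMA J. Numer. Anal. 39 (2019).
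\bibitem{BO} R. J. Berman and J. Ortega-Cerd\`a, Sampling of real multivariate polynomials and pluripotential theory, Amer. J. Math. 140 (2018), 789--820.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, J. ACM 36 (1989), 929--965.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973).
\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013), 819--834.
\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017), 181--203.
\bibitem{Edmonds} J. Edmonds, Systems of distinct representatives and linear algebra, J. Res. Nat. Bur. Standards 71B (1967), 241--245.
\bibitem{Herman} M. R. Herman, Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2, Comment. Math. Helv. 58 (1983), 453--502.
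\bibitem{HYLA} K. H. Huang, H. Ye, S. Laha and M. Austern, The zero pattern of a design matrix drives multiple descent in over-parameterized regression, arXiv:2607.24041.
\bibitem{JK} M. Jebalia and A. Karoui, A stable Jacobi polynomials based least squares regression estimator associated with an ANOVA decomposition model, arXiv:2208.02891.
\bibitem{KNH} D. Kogan, S. Nandy and J. Huang, Extremal eigenvalues of random kernel matrices with polynomial scaling, arXiv:2410.17515.
\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967), 37--52.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148--188.
\bibitem{Ore} O. Ore, Graphs and matching theorems, Duke Math. J. 22 (1955), 625--639.
\bibitem{PS} D. Potts and M. Schmischke, Approximation of high-dimensional periodic functions with Fourier-based methods, SIAM J. Numer. Anal. 59 (2021).
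\bibitem{RD} \O. Ryan and M. Debbah, Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle, arXiv:0802.3570.
\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965), 423--439.
\bibitem{TW} G. H. Tucci and P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, arXiv:1202.3184.
\bibitem{XZ} Z. Xu and X. Zhang, Stability of least squares approximation under random sampling, arXiv:2407.10221.
\end{thebibliography}

\end{document}
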